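# Removing the Steady-State Margin from the Chance-Constrained Controller State and Reference Governor

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller state and reference governor (CSRG) enforces constraints on a stabilized loop by changing its reference and resetting its controller state. For linear systems with Gaussian disturbances and individual chance constraints, the existing convergence result is almost sure, gives no time bound, and requires a steady-state margin. We remove the margin, assuming an admissible initial condition, one strictly admissible set-point, and bounded commands that are independent of the disturbances. Under a controllability condition and a non-coincidence condition, small nonlinear resets lower the relevant quantiles of all constrained outputs at once. The resulting CSRG satisfies the chance constraints in closed loop. It reaches any steady-state admissible command, including those on the boundary, and stops intervening within a deterministic time that does not depend on the margin. A second, randomized governor replaces the two conditions by nonsingularity of the stationary covariance and stops after a time with a geometric tail. Examples show that neither condition can be omitted from the deterministic bound, and that constraint tightening and fixed affine policies can fail to achieve it.

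## 1 Introduction

A reference governor keeps a stabilized system within its constraints by altering the command that the system receives (Garone et al., 2017). The controller state and reference governor (CSRG) of McDonough and Kolmanovsky (2015) may also overwrite the state of a dynamic controller. Either device should interfere only temporarily: once an admissible command stops changing, the original loop should take over.

For Gaussian disturbances and chance constraints, Kalabić et al. (2019) established convergence of the modified reference in probability. The closest work to ours is that of Li, Girard and Kolmanovsky (2020). Their Proposition 3 gives almost-sure finite-time convergence for a CSRG when the stationary state covariance is nonsingular and the command lies in a compact subset of the interior of the steady-state admissible set $\Omega$. The time is not bounded, and the resets need not cease. Their proof of constraint satisfaction conditions on the last time at which the state was admissible. As Köhler and Zeilinger (2022) explain, this type of argument fails because that event depends on later disturbances. The governor of Hosseinzadeh et al. (2021) also requires a margin.

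Closed-loop guarantees are available in stochastic predictive control. They have been obtained from symmetric probabilistic reachable sets (Hewing and Zeilinger, 2018; Köhler and Zeilinger, 2022), with an extension to tracking by Mark and Liu (2021). They also follow from tightening the constraints on a nominal state that is never reinitialized (Hewing et al., 2020). Bartos et al. (2025) obtain them while reoptimizing affine policies online, under a strict steady-state inequality. We know of no result that gives a deterministic bound on the duration of intervention, uniform up to the boundary of $\Omega$.

Throughout, commands are bounded and independent of the disturbances, the initial condition is admissible, and some set-point is strictly admissible. We make four contributions.

1. Under a controllability and a non-coincidence condition (Assumption 3), we construct small resets that lower the quantiles of all constrained outputs simultaneously and can be switched on or off at any scheduled time after a warm-up (Proposition 1).
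2. Under the same assumption, our main result (Proposition 2) gives a CSRG with closed-loop chance-constraint satisfaction. It stops intervening within a deterministic time, uniform over commands in $\Omega$. With continuing resets it tracks commands in a neighborhood of $\Omega$.
3. Under the system hypotheses of Li et al. (2020), without Assumption 3, a randomized governor satisfies the constraints and stops intervening at every command in $\Omega$, after a time with a geometric tail (Proposition 3). No constraint-satisfying governor stops almost surely at a command outside $\Omega$ (Proposition 4).
4. We show by examples that nominal tightening and fixed affine policies can fail at the boundary, that our dependence on the reset amplitude has optimal order, and that neither part of Assumption 3 can be omitted (Propositions 5 and 6).

Several ingredients are borrowed. Separating a nominal state from the free noise response follows Hewing et al. (2020). The derivative of a quantile is known to be a conditional expectation (Hong, 2009), and the linear independence of Gaussian laws is classical (Yakowitz and Spragins, 1968). Slow deformation of trajectories is a standard steering technique (Coron and Trélat, 2004), and plans ending at equilibria are standard in tracking control (Limón et al., 2008). Mixed strategies for chance constraints appear in Ono et al. (2016). One lower bound uses the overshoot caused by a slow zero (Seron et al., 1997).

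Section 2 fixes the setting, Section 3 builds the governors, and Section 4 analyzes them. Section 5 contains the examples and Section 6 concludes.

## 2 Problem Statement

The plant and its nominal controller are

$$
\begin{aligned}
x_p(t+1)&=Ax_p(t)+B_uu(t)+B_ww(t), & y(t)&=Cx_p(t)+D_uu(t)+D_ww(t),\\
x_u(t+1)&=A_px_p(t)+A_ux_u(t)+D_vv(t), & u(t)&=K_px_p(t)+K_ux_u(t)+B_vv(t),
\end{aligned}\tag{1}
$$

with $x_p\in\mathbb R^n$ and $x_p(0)$ known. For $\bar x=(x_p,x_u)$ we write the loop as

$$
\bar x(t+1)=\bar A\bar x(t)+\bar B_vv(t)+\bar B_ww(t),\qquad y(t)=\bar C\bar x(t)+\bar D_vv(t)+D_ww(t),
$$

where $\bar B_w$ stacks $B_w$ and $0$. Put $\hat A=A+B_uK_p$ and $\hat B=B_uK_u$.

*Assumption 1:* $\bar A$ is Schur, and the $w(t)$ are independent with law $\mathcal N(0,W)$.

The equilibrium for a reference $r$ is $\bar x^*(r)=(x_p^*(r),x_u^*(r))=Sr$, where $S=(I-\bar A)^{-1}\bar B_v$.

A *governor* selects $v(t)$ and may overwrite $x_u(t)$. It uses the plant states and commands $r(\cdot)$ up to time $t$, and possibly random numbers independent of the disturbances. Commands are deterministic and are not previewed. Random commands independent of the disturbances are covered by conditioning on them. The requirement is

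$$
\mathbb P\{G_i^\top y(t)\le g_i\}\ge\beta_i,\qquad i=1,\dots,n_g,\quad t\ge0,\tag{2}
$$

with $\beta_i\in(1/2,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\kappa_i=\Phi^{-1}(\beta_i)>0$.

Define the free noise response by

$$
e(0)=0,\qquad e(t+1)=\bar Ae(t)+\bar B_ww(t).
$$

The governor knows $e(t)$ at time $t$, since $B_ww(t-1)$ can be recovered from (1). Set $\hat x=\bar x-e$, $c_i=[c_{ip}\ \ c_{iu}]=G_i^\top\bar C$ and $d_i=G_i^\top\bar D_v$. Under any governor,

$$
\hat x_p(t+1)=\hat A\hat x_p(t)+\hat B\hat x_u(t)+B_uB_vv(t),\qquad G_i^\top y(t)=m_i(t)+\eta_i(t),\tag{3}
$$

where $m_i=c_i\hat x+d_iv$ and $\eta_i=c_ie+G_i^\top D_ww$. The covariance $\Sigma(t)$ of $e(t)$ and the standard deviation $\sigma_i(t)$ of $\eta_i(t)$ are nondecreasing. Denote their limits by $\Sigma$ and $\sigma_i$. With $H_i=c_iS+d_i$, the steady-state admissible set is

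$$
\Omega=\{r:\ H_ir\le g_i-\kappa_i\sigma_i\ \text{ for all } i\}.
$$

Let $\mathcal O_\infty$ be the set of triples $(x_p(0),x_u(0),v)$ for which (2) holds when $v$ is held constant and no resets occur. Li et al. (2020) work with a compact subset $\tilde{\mathcal O}_\infty$, on which $v$ satisfies the inequalities defining $\Omega$ strictly. Their setting therefore implies the next assumption.

*Assumption 2:* There is a $v^\circ$ with $s_i:=g_i-\kappa_i\sigma_i-H_iv^\circ>0$ for all $i$.

Suppose $r(t)=r_s$ for $t\ge t_s$. The *release time* $T$ is the least integer such that

$$
v(t)=r_s\quad\text{and}\quad x_u(t+1)=A_px_p(t)+A_ux_u(t)+D_vr_s\qquad\text{for all }t\ge T,
$$

with $T=\infty$ if there is none. Finiteness of $T$ is stronger than finite-time convergence of $v$, because it also requires the resets to stop.

The next assumption is needed only for Algorithm 1.

*Assumption 3:* (a) The pair $(\hat A,\hat B)$ is controllable. (b) Every $\sigma_i$ is positive, and the vectors

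$$
\mu_{ij}=\Sigma(c_i\bar A^j)^\top/\sigma_i,\qquad 1\le i\le n_g,\quad 0\le j\le n,
$$

are nonzero and pairwise distinct.

**Remark 1:** Condition (b) holds if $\bar A$ and $\Sigma$ are nonsingular, $D_w=0$, every $c_i\bar B_wW$ is nonzero, and no $c_i$ is a positive multiple of another. Indeed, the $\mu_{ij}$ are then nonzero, and $\mu_{ij}=\mu_{i'j'}$ with $k=j-j'\ge0$ gives $c_i\bar A^k/\sigma_i=c_{i'}/\sigma_{i'}$. Taking squared $\Sigma$-norms gives $1-\sigma_i(k)^2/\sigma_i^2=1$. Since $\sigma_i(1)>0$, this forces $k=0$ and then $i=i'$. Bounds on both sides of an output are thus allowed.

## 3 Controller State and Reference Governor

At a boundary set-point, the stationary loop uses its entire allowance for violations and leaves nothing for a transient. We create room by changing the shape of the output distributions. Assumptions 1–3 hold in this section, except in the description of Algorithm 2.

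### 3.1 Resets that lower the quantiles

Choose $F$ so that $A_F=\hat A+\hat BF$ satisfies $A_F^n=0$. Given a function $f$ and a scalar schedule $\theta(t)\ge0$, define $\xi=(\xi_p,\xi_u)$ by $\xi_p(0)=0$ and

$$
\xi_u(t)=F\xi_p(t)+\theta(t)f(e(t)),\qquad \xi_p(t+1)=\hat A\xi_p(t)+\hat B\xi_u(t).\tag{4}
$$

Take $\theta(t)=0$ for $t<0$. Then $\xi(t)$ is a fixed linear function of the terms $\theta(t-j)f(e(t-j))$, $0\le j\le n$. In particular,

$$
c_i\xi(t)=\sum_{j=0}^n\theta(t-j)\Lambda_{ij}f(e(t-j)),\tag{5}
$$

where $\Lambda_{i0}=c_{iu}$ and $\Lambda_{ij}=(c_{ip}+c_{iu}F)A_F^{j-1}\hat B$ for $j\ge1$.

Put $\nu_{ij}=\|\Lambda_{ij}\|$ and $\nu_i=\sum_j\nu_{ij}$. If $\nu_i$ were zero, then $c_{iu}=0$, and controllability would give $c_{ip}=0$. This contradicts $\mu_{i0}\neq0$, so $\nu_i>0$.

Let $X_0\sim\mathcal N(0,\Sigma)$ and $X_{ij}\sim\mathcal N(\kappa_i\mu_{ij},\,\Sigma-\mu_{ij}\mu_{ij}^\top)$. The latter is the stationary law of $e(t-j)$ given that $\eta_i(t)$ equals its $\beta_i$-quantile.

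**Lemma 1:** There is a bounded Lipschitz function $f$ with

$$
\mathbb Ef(X_0)=0,\qquad \Lambda_{ij}\,\mathbb Ef(X_{ij})\le-3\nu_{ij}\quad\text{for all }i,j.\tag{6}
$$

It can be taken as $f(e)=\sum_{l=1}^Ja_l\cos(\omega_l^\top e+\varphi_l)$ with $J=n_g(n+1)+1$.

**Proof:** The $J$ laws are distinct. Indeed, $X_0$ is the only one with zero mean. Equal covariances for two of the others give $\mu_{ij}=\pm\mu_{i'j'}$, and equal means exclude the minus sign because $\kappa_i,\kappa_{i'}>0$. Assumption 3(b) then makes the indices equal.

Relabel the variables as $X^1,\dots,X^J$. We claim that the vectors $(\mathbb E\cos(\omega^\top X^k+\varphi))_{k\le J}$ span $\mathbb R^J$ as $(\omega,\varphi)$ varies. Otherwise, some nonzero $\gamma\in\mathbb R^J$ satisfies $\sum_k\gamma_k\mathbb Ee^{\mathrm i\omega^\top X^k}=0$ for all $\omega$.

Choose $\omega_0$ so that the mean and variance pairs $(u_k,V_k)$ of $\omega_0^\top X^k$ are distinct. This excludes only finitely many proper algebraic sets. Let $V$ be the least $V_k$ with $\gamma_k\ne0$. Put $\omega=s\omega_0$, multiply by $e^{Vs^2/2}$, and let $s\to\infty$. We obtain

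$$
\sum_{k:\,V_k=V}\gamma_ke^{\mathrm isu_k}\longrightarrow0 .
$$

The frequencies in this sum are distinct, so its mean square over $s$ is $\sum_{k:V_k=V}\gamma_k^2>0$. This contradiction proves the claim.

Select $J$ pairs $(\omega_l,\varphi_l)$ that give a basis. Solving a linear system for the $a_l$ then assigns arbitrary values to the $J$ expectations of $f$. Assign $-3\Lambda_{ij}^\top/\nu_{ij}$ to $X_{ij}$ when $\nu_{ij}>0$, and zero in all other cases. ∎

Fix a bounded Lipschitz $f$ satisfying (6). For large $s$, define

$$
\mu_{ij}(s)=\frac{\Sigma(s)(c_i\bar A^j)^\top}{\sigma_i(s+j)},\qquad X_{ij}(s)\sim\mathcal N\big(\kappa_i\mu_{ij}(s),\ \Sigma(s)-\mu_{ij}(s)\mu_{ij}(s)^\top\big).
$$

These laws converge weakly to those of $X_{ij}$. Hence there is a $t_0\ge0$ such that all $\sigma_i(t_0)$ are positive and

$$
\Lambda_{ij}\,\mathbb Ef(X_{ij}(s))\le-2\nu_{ij}\qquad\text{for all }i,j\text{ and }s\ge t_0.\tag{7}
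$$

Let $M=\max\{1+\sup\|f\|,\ \|\Sigma\|^{1/2}\operatorname{Lip}f\}$, and choose any amplitude $\bar\theta$ with

$$
0<\bar\theta\le\min_i\frac{\phi(\kappa_i)\sigma_i(t_0)}{M^2\nu_i}.\tag{8}
$$

**Proposition 1:** Let $\theta$ be deterministic, with $0\le\theta(t)\le\bar\theta$ for all $t$ and $\theta(t)=0$ for $t<t_0$. Put $\Theta_i(t)=\sum_{j=0}^n\nu_{ij}\theta(t-j)$. Then, for all $i$ and $t\ge0$,

$$
\mathbb P\{\eta_i(t)+c_i\xi(t)\le\kappa_i\sigma_i(t)-\Theta_i(t)\}\ge\beta_i .
$$

**Proof:** If $\Theta_i(t)=0$, then $c_i\xi(t)=0$ by (5), and the claim is immediate. Otherwise $t\ge t_0$. Write $\kappa=\kappa_i$, $Z=\eta_i(t)/\sigma_i(t)$ and $\gamma=\Theta_i(t)/\sigma_i(t)$. By (8), $M^2\gamma\le\phi(\kappa)<2/5$.

For each $j$ with $\theta(t-j)>0$, we have $t-j\ge t_0$ and $\mathbb E[e(t-j)Z]=\mu_{ij}(t-j)$. Gaussian regression gives

$$
e(t-j)=\mu_{ij}(t-j)Z+Y_j,
$$

where the family $(Y_j)$ is independent of $Z$. Moreover, $\|\mu_{ij}(t-j)\|\le\|\Sigma\|^{1/2}$, and $\kappa\mu_{ij}(t-j)+Y_j$ has the law of $X_{ij}(t-j)$. Summing over these $j$, define

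$$
h(a)=\gamma+\frac1{\sigma_i(t)}\sum_j\theta(t-j)\Lambda_{ij}f\big(a\mu_{ij}(t-j)+Y_j\big).
$$

This random function is independent of $Z$. Its absolute value and its Lipschitz constant are at most $M\gamma$. By (7), $\mathbb Eh(\kappa)\le-\gamma$.

The event that we must bound is $\{Z+h(Z)>\kappa\}$. On it, $Z>\kappa-M\gamma$. Put $\hat h=h(\kappa)+M^2\gamma^2$. If $Z\le\kappa+M\gamma$, then $h(Z)\le\hat h$, so $Z>\kappa-\hat h$. If $Z>\kappa+M\gamma$, the same conclusion follows from $\hat h\ge-M\gamma$.

We have $|\hat h|\le2M\gamma$ and $|\phi'|\le1/4$. Independence and Taylor's formula therefore give

$$
\begin{aligned}
\mathbb P\{Z+h(Z)>\kappa\}&\le\mathbb E[1-\Phi(\kappa-\hat h)]\\
&\le1-\beta_i+\phi(\kappa)(-\gamma+M^2\gamma^2)+\tfrac12M^2\gamma^2\\
&\le1-\beta_i-\tfrac1{10}\phi(\kappa)\gamma .\qquad\blacksquare
\end{aligned}
$$

### 3.2 Admissible plans

Proposition 1 lets us treat $\theta$ as an extra input that relaxes every constraint. A *plan* is a deterministic sequence $(z(t),v(t),\theta(t))_{t\ge0}$ with $z=(z_p,z_u)$. It is *admissible* if $z_p(0)=x_p(0)$ and, for all $i$ and $t\ge0$,

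$$z_p(t+1)=\hat Az_p(t)+\hat Bz_u(t)+B_uB_vv(t),\tag{9a}$$

$$c_iz(t)+d_iv(t)\le g_i-\kappa_i\sigma_i(t)+\Theta_i(t),\tag{9b}$$

$$0\le\theta(t)\le\bar\theta,\qquad\theta(t)=0\ \text{ if }t<t_0.\tag{9c}$$

Define

$$
\theta^*(r)=\max\Big\{0,\ \max_i\frac{H_ir-g_i+\kappa_i\sigma_i}{\nu_i}\Big\},\qquad\Omega^+=\{r:\theta^*(r)\le\bar\theta/2\}.
$$

Then $\theta^*$ vanishes exactly on $\Omega$, and $\Omega^+$ contains a neighborhood of $\Omega$. A plan is *settled at $r$ from $\tau$* if it equals $(\bar x^*(r),r,\theta^*(r))$ for all $t\ge\tau$. For such a plan, (9b) holds automatically for $t\ge\tau+n$. Finding one is therefore a finite linear feasibility problem.

Fix a compact command set $\mathcal R\subset\Omega^+$ and a number $b\ge\max_{r\in\mathcal R}\|x_p^*(r)-x_p^*(v^\circ)\|$. Let $\mathcal X_b$ be the set of initial plant states that have an admissible plan with $\theta\equiv0$ and $\|z_p(t)-x_p^*(v^\circ)\|\le b$ for all $t$. Every state in the projection of $\mathcal O_\infty$ lies in some $\mathcal X_b$. For large $b$, the set $\mathcal X_b$ contains the whole projection of the compact set $\tilde{\mathcal O}_\infty$.

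Let $\Gamma_i=\sum_{j=0}^{n-1}\|(c_{ip}+c_{iu}F)A_F^j\|$. Choose $q\in(0,1)$ close enough to one, and then the least integer $L\ge1$, such that

$$
\varrho:=(1-q)q^{-n}\le1,\qquad b\Gamma_i\varrho\le s_i,\qquad4b\Gamma_iq^L\le\nu_i\bar\theta\qquad\text{for all }i.\tag{10}
$$

The horizon is $N=t_0+2L+2n$. For fixed $b$, it is $O(\log(1/\bar\theta))$ as $\bar\theta\to0$.

### 3.3 CSRG algorithms

*Algorithm 1:* Keep a stored plan. At each time $t$, do the following.

1. Find the least $\tau\in\{t,\dots,t+N\}$ for which some admissible plan agrees with the stored one before $t$ and is settled at $r(t)$ from $\tau$. At $t=0$ no agreement is required.
2. If $\tau$ exists, store the corresponding plan whose free entries have least Euclidean norm. Otherwise keep the old plan.
3. With the stored values and (4), apply $v(t)$ and set $x_u(t)=z_u(t)+\xi_u(t)+e_u(t)$.

The second algorithm uses neither resets nor Assumption 3. It holds the reference slightly inside $\Omega$ and closes the gap at a random time.

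*Algorithm 2:* Let $\mathcal R\subset\Omega$ be compact and convex, with diameter $D$ and with $v^\circ\in\mathcal R$. Fix $\lambda\in(0,1]$, $\alpha\in(0,1)$ and an integer $t_1\ge0$. Draw an integer $K\ge0$, independently of the disturbances, with $\mathbb P\{K\ge k\}=\alpha^k$. Set $\bar r(t)=v^\circ$ and $k(t)=0$ for $t\le t_1$. For $t>t_1$, update as follows.

1. If $\bar r(t-1)=r(t)$, keep $\bar r$ and increase $k$ by one.
2. If $\bar r(t-1)\ne r(t)$ and $k(t-1)>0$, keep $\bar r$ and decrease $k$ by one.
3. Otherwise, keep $k=0$ and move $\bar r$ straight toward $r(t)$ by the distance $\min\{(1-\alpha)D,\ \|r(t)-\bar r(t-1)\|\}$.

At every time, apply

$$
v(t)=\begin{cases}\bar r(t),&k(t)>K,\\(1-\lambda)\bar r(t)+\lambda v^\circ,&k(t)\le K.\end{cases}
$$

## 4 Theoretical Properties and Extension to Joint Chance Constraints

### 4.1 Theoretical properties

We first show that the room provided by Proposition 1 suffices to reach any command in a fixed time.

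**Lemma 2:** Let Assumptions 1–3 hold, and let $s\ge t_0$ and $r\in\mathcal R$. Suppose an admissible plan satisfies $\theta(t)\le\bar\theta/2$ and $\|z_p(t)-x_p^*(v^\circ)\|\le b$ for $t\ge s$. Then some admissible plan agrees with it before $s$ and is settled at $r$ from $\tau=s+2L+2n$.

**Proof:** Put $t_m=s+n+L$ and $\ell(t)=q^{|t-t_m|}$. Let $\lambda(t)=\ell(t)$ if $|t-t_m|<L$, and $\lambda(t)=0$ otherwise. Let $(\tilde z,\tilde v)$ equal the given $(z,v)$ for $t\le t_m$, and $(\bar x^*(r),r)$ for $t>t_m$. Define

$$
z'=(1-\lambda)\tilde z+\lambda\bar x^*(v^\circ)+\zeta,\qquad v'=(1-\lambda)\tilde v+\lambda v^\circ,
$$

where $\zeta_u=F\zeta_p$, $\zeta_p(0)=0$ and

$$
\zeta_p(t+1)=A_F\zeta_p(t)+\big(\lambda(t+1)-\lambda(t)\big)\big(\tilde z_p(t+1)-x_p^*(v^\circ)\big).\tag{11}
$$

The pair $(\tilde z,\tilde v)$ obeys (9a) except possibly at $t=t_m$, where its weight $1-\lambda(t_m)$ is zero. Substitution therefore shows that $(z',v')$ obeys (9a). The forcing in (11) vanishes unless $s+n\le t<t_m+L$. Since $A_F^n=0$, both $\lambda$ and $\zeta$ vanish for $t\le s+n$ and for $t\ge\tau$.

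Set $\theta'=\theta$ before $s$, $\theta'=\bar\theta$ on $[s,\tau)$, and $\theta'=\theta^*(r)$ from $\tau$ on. The new plan satisfies (9c), agrees with the old one before $s$, and is settled as required. It remains to verify (9b).

For $t<s+n$, the left side of (9b) is unchanged and $\theta$ has not decreased. For $t\ge\tau$, the plan is at equilibrium and $\theta'(t-j)\ge\theta^*(r)$ for $0\le j\le n$. Thus (9b) holds in both ranges.

Now let $s+n\le t<\tau$. Since $0\le\ell-\lambda\le q^L$, every $t'\in[t-n,t-1]$ satisfies

$$
|\lambda(t'+1)-\lambda(t')|\le\varrho\,\ell(t)+q^L\le\varrho\lambda(t)+2q^L .
$$

By (10) and (11),

$$
|c_i\zeta(t)|\le b\Gamma_i\big(\varrho\lambda(t)+2q^L\big)\le s_i\lambda(t)+\nu_i\bar\theta/2 .
$$

Both pieces of $(\tilde z,\tilde v)$ satisfy $c_i\tilde z(t)+d_i\tilde v(t)\le g_i-\kappa_i\sigma_i(t)+\nu_i\bar\theta/2$. Also, $H_iv^\circ\le g_i-\kappa_i\sigma_i(t)-s_i$. Combining these bounds gives

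$$
c_iz'(t)+d_iv'(t)\le g_i-\kappa_i\sigma_i(t)+\nu_i\bar\theta .
$$

This is (9b), because $\theta'=\bar\theta$ on $[t-n,t]$. ∎

We say that a governor has *excess at most $\Delta$* if, almost surely, $m_i(t)\le g_i-\kappa_i\sigma_i(t)+\Delta$ for all $i$ and $t$. Zero excess is the usual tightening of the constraints on the nominal state.

**Proposition 2 (main result):** Let Assumptions 1–3 hold, let $x_p(0)\in\mathcal X_b$, and let $r(t)\in\mathcal R\subset\Omega^+$ for all $t$. Then Algorithm 1 is well defined and has the following properties.

(i) The closed loop satisfies (2), with excess at most $M\bar\theta\max_i\nu_i$.

(ii) Suppose $r(t)=r_s$ for $t\ge t_s$. For every disturbance realization and all $t\ge t_s+2N$,

$$
v(t)=r_s,\qquad\bar x(t)=\bar x^*(r_s)+e(t)+\xi(t).
$$

Here $\|\xi(t)\|\le C_\xi\bar\theta$ for a constant $C_\xi$ depending only on $\hat A$, $\hat B$, $F$ and $f$. Moreover, $\mathbb E\bar x(t)\to\bar x^*(r_s)$.

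(iii) If also $r_s\in\Omega$, then for every disturbance realization

$$
T\le t_s+2N+n .
$$

For $t\ge t_s+2N+n$, the state has the exact law $\bar x(t)\sim\mathcal N(\bar x^*(r_s),\Sigma(t))$.

**Proof:** At $t=0$, apply Lemma 2 with $s=t_0$ to the plan in the definition of $\mathcal X_b$. It shows that the search succeeds. By induction, the plan stored after step $t$ is admissible and is settled at a point of $\mathcal R$ from a time at most $t+N$.

Past entries are never revised, so the applied entries form an admissible plan. This plan is deterministic, because the search uses only $x_p(0)$ and the commands. By (3), (4) and (9a), $\hat x=z+\xi$. Hence (9b) gives

$$
G_i^\top y(t)-g_i\le\eta_i(t)+c_i\xi(t)-\kappa_i\sigma_i(t)+\Theta_i(t),
$$

and (2) follows from Proposition 1. The bound on the excess follows from $\Theta_i+|c_i\xi|\le M\Theta_i$. This proves (i).

Suppose the search fails at all times $t_s,\dots,t_s+N-1$. Then $t_s\ge1$, and the plan available at time $t_s+N$ was stored before $t_s$. It is therefore already settled at a point of $\mathcal R$. Lemma 2 with $s=t_s+N$ shows that the search now succeeds.

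In all cases, some step in $[t_s,t_s+N]$ stores a plan settled at $r_s$ from a time $\tau_1\le t_s+2N$. At each later step the stored plan is itself a candidate, so the selected $\tau$ is at most $\max\{t,\tau_1\}$. The applied plan is thus settled at $r_s$ from $\tau_1$.

The bound on $\xi$ follows from its finite memory. Since $\mathbb Ef(e(t))\to\mathbb Ef(X_0)=0$, we have $\mathbb E\xi(t)\to0$. This proves (ii).

If $r_s\in\Omega$, then $\theta(t)=0$ for $t\ge\tau_1$, so $\xi(t)=0$ for $t\ge\tau_1+n$. From then on $\bar x(t)=\bar x^*(r_s)+e(t)$, which solves the nominal closed-loop equation. This proves (iii). ∎

If $\Omega$ is bounded, we may take $\mathcal R=\Omega$ or $\mathcal R=\Omega^+$. One constant then bounds $T-t_s$ on all of $\Omega$.

We now drop Assumption 3. Choose $C_A$ and $\rho\in(0,1)$ with $\|\bar A^k\|\le C_A\rho^k$ for all $k\ge0$. For $\alpha\in(\rho,1)$, put

$$
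\varepsilon_0=C_A\rho^{t_1}\|\bar x(0)-\bar x^*(v^\circ)\|+C_A\|S\|D\,\frac{1-\alpha}{\alpha-\rho}.
$$

Given $\lambda$, take $t_1$ large and $\alpha$ close to one, so that every $i$ with $\sigma_i>0$ satisfies

$$
\sigma_i(t_1)\ge\sigma_i/2,\qquad\|c_i\|\varepsilon_0\le\sigma_i\big[\Phi(\kappa_i+\lambda s_i/\sigma_i)-\beta_i\big].\tag{12}
$$

**Proposition 3:** Let Assumptions 1 and 2 hold, with $(x_p(0),x_u(0),v^\circ)\in\mathcal O_\infty$. Suppose that $c_i=0$ whenever $\sigma_i=0$, which is automatic if $\Sigma$ is nonsingular. Under (12), Algorithm 2 satisfies (2) for every command sequence in $\mathcal R$. If $r(t)=r_s\in\mathcal R$ for $t\ge t_s$, then

$$
\mathbb P\big\{T>2t_s+t_1+\lceil(1-\alpha)^{-1}\rceil+k\big\}\le\alpha^k,\qquad k=0,1,\dots,
$$

and $\mathbb E\|\bar x(t)-\bar x^*(r_s)\|^2\to\operatorname{tr}\Sigma$.

**Proof:** For $t\le t_1$ the reference is $v^\circ$, so (2) holds by the definition of $\mathcal O_\infty$.

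The sequences $\bar r(t)$ and $k(t)$ are deterministic. Put $p(t)=\mathbb P\{k(t)\le K\}=\alpha^{k(t)}$. In update cases 1 and 2, the reference changes by at most $D$, with probability at most $|p(t)-p(t-1)|$. In case 3, it changes by at most $(1-\alpha)D$, and $p(t)=1$. In all cases,

$$
\mathbb E\|v(t)-v(t-1)\|\le D(\alpha^{-1}-1)p(t).\tag{13}
$$

The deviation $\delta(t)=\hat x(t)-\bar x^*(v(t))$ obeys

$$
\delta(t)=\bar A\delta(t-1)-S\big(v(t)-v(t-1)\big).
$$

For $t\ge t_1$ we have $p(t-j)\le\alpha^{-j}p(t)$ and $p(t)\ge\alpha^{t-t_1}\ge\rho^{t-t_1}$. Summing the recursion and using (13) gives

$$
\mathbb E\|\delta(t)\|\le\varepsilon_0\,p(t).\tag{14}
$$

Now $G_i^\top y(t)=H_iv(t)+c_i\delta(t)+\eta_i(t)$, and $(v,\delta)$ is independent of $\eta_i$. If $\sigma_i=0$, the last two terms vanish, and the constraint holds because $v(t)\in\Omega$.

Let $\sigma_i>0$. We always have $g_i-H_iv(t)\ge\kappa_i\sigma_i$. On the event $k(t)\le K$, this improves to $\kappa_i\sigma_i+\lambda s_i$. Using $\phi\le1/2$ and $\sigma_i/2\le\sigma_i(t)\le\sigma_i$, we obtain

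$$
\begin{aligned}
\mathbb P\{G_i^\top y(t)\le g_i\}
&\ge\mathbb E\,\Phi\Big(\frac{g_i-H_iv(t)}{\sigma_i}\Big)-\frac{\|c_i\|}{\sigma_i}\mathbb E\|\delta(t)\|\\
&\ge\beta_i+p(t)\Big[\Phi(\kappa_i+\lambda s_i/\sigma_i)-\beta_i-\frac{\|c_i\|\varepsilon_0}{\sigma_i}\Big]\ge\beta_i ,
\end{aligned}
$$

by (14) and (12).

At time $\max\{t_s,t_1\}$ the counter $k$ is at most $t_s$. If $\bar r\neq r_s$ then, the counter empties within $t_s$ steps, and $\bar r$ reaches $r_s$ within a further $\lceil(1-\alpha)^{-1}\rceil$ steps. Once $\bar r=r_s$, the counter increases forever. Hence

$$
T\le2t_s+t_1+\lceil(1-\alpha)^{-1}\rceil+K+1,
$$

which gives the tail bound. Finally, $\hat x(t)$ is uniformly bounded, is independent of $e(t)$, and tends to $\bar x^*(r_s)$ almost surely. The mean-square limit follows by dominated convergence. ∎

The initial conditions of Li et al. (2020) are covered by taking $v^\circ=v(0)$. Any $r_s\in\Omega$ is covered by choosing $\mathcal R$ to contain it. The next result shows that this set of commands is the largest possible.

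**Proposition 4:** Under Assumption 1, if a governor satisfies (2) and $T<\infty$ almost surely, then $r_s\in\Omega$.

**Proof:** After release, $\hat x(t+1)=\bar A\hat x(t)+\bar B_vr_s$. Thus $m_i(t)\to H_ir_s$ almost surely. By (3) and Slutsky's theorem, $G_i^\top y(t)$ converges in distribution to $\mathcal N(H_ir_s,\sigma_i^2)$. The portmanteau theorem and (2) show that this law gives mass at least $\beta_i$ to the closed set $(-\infty,g_i]$. That is, $H_ir_s\le g_i-\kappa_i\sigma_i$. ∎

### 4.2 Joint chance constraints

Risk allocation, as used by Li et al. (2020), applies to both algorithms. If $\sum_i(1-\beta_i)\le1-\beta$, then (2) and Boole's inequality imply

$$
\mathbb P\{G_i^\top y(t)\le g_i\text{ for all }i\}\ge\beta
$$

at every time. Here $\Omega$ is defined by the allocated levels. We do not claim that it is maximal for the joint constraint.

## 5 Examples and Comparisons

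In each example $n=1$, $u=x_u$, all confidence levels equal $\beta$, and $\kappa=\Phi^{-1}(\beta)$. We write $\sigma^2$ for the stationary variance of $e_p$. Assumption 2 holds with $v^\circ=0$.

### 5.1 Comparison with tightening and affine policies

Consider

$$
x_p(t+1)=\tfrac12x_p(t)+\tfrac12u(t)+w(t),\qquad x_u(t+1)=v(t),\qquad x_p(0)=0,\tag{15}
$$

with constraints $y_1=x_p\le5/4$ and $y_2=5u-4x_p\le2$. Choose $W$ so that $\kappa\sigma=1/4$. Then $\operatorname{Var}e_p(t)=\sigma^2(1-4^{-t})$ and $\Omega=(-\infty,1]$.

The vectors $\mu_{10},\mu_{11},\mu_{20},\mu_{21}$ have first entries $\sigma,\ \sigma/2,\ -\sigma,\ -\sigma/2$, so Assumption 3 holds. With $F=-1$, the corresponding $\Lambda_{ij}$ are $0,\ 1/2,\ 5,\ -9/2$. A single sinusoid satisfies (6):

$$
f(e)=-3\sqrt2\,e^{3\omega^2/8}\sin(\omega e_p/\sigma),\qquad\omega=\frac{3\pi}{2\kappa}.
$$

Indeed, $f$ is odd, $\mathbb Ef(X_{11})=-3$, $\mathbb Ef(X_{21})=3$ and $\mathbb Ef(X_{20})\le-3$. Hence, for every small $\Delta>0$, Algorithm 1 with excess at most $\Delta$ releases at every constant command in $[0,1]$ within $O(\log(1/\Delta))$ steps.

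Call a governor *affine* if $x_u(t)$ is an affine function of $w(0),\dots,w(t-1)$ with deterministic coefficients.

**Proposition 5:** Consider (15) with the constant command $r_s=1-\varepsilon$, where $\varepsilon\ge0$.

(i) Every governor with excess at most $\Delta\ge0$ satisfies, almost surely,

$$
T\ge\frac{\ln\big(1/(2\varepsilon+2\Delta)\big)}{\ln(10/9)} .
$$

In particular, $T=\infty$ when $\varepsilon=\Delta=0$.

(ii) If $\varepsilon=0$, every affine governor satisfying (2) has $T=\infty$ almost surely.

**Proof:** Put $a(t)=1-\hat x_p(t)$, so that $a(0)=1$ and

$$
y_1(t)=1-a(t)+e_p(t),\qquad y_2(t)=1-10a(t+1)+9a(t)-4e_p(t).
$$

(i) Since $\kappa\sigma_2(t)=\sqrt{1-4^{-t}}\ge1-4^{-t}$, the excess bound gives $10a(t+1)\ge9a(t)-4^{-t}-\Delta$. Therefore $U(t)=a(t)+\Delta-4^{-t-1}$ satisfies

$$
U(t+1)\ge0.9\,U(t)+4^{-t-2},\qquad U(t)\ge0.75\cdot0.9^t .
$$

On a path with $T<\infty$, take $t=T+1$. Then $u(t)=1-\varepsilon$, so $a(t+1)=(a(t)+\varepsilon)/2$. Equivalently,

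$$
U(t+1)=\tfrac12U(t)+\tfrac12(\varepsilon+\Delta)+4^{-t-2}.
$$

Comparing the two relations gives $\varepsilon+\Delta\ge0.8\,U(T+1)\ge\frac12\,0.9^T$.

(ii) The outputs are Gaussian, so (2) reads $\mathbb Ey_i+\kappa\,\mathrm{std}(y_i)\le g_i$. By Cauchy–Schwarz, $\mathrm{std}(y_i(t))\ge|\mathbb E[y_i(t)e_p(t)]|/\sigma$. Put

$$
\bar a(t)=\mathbb Ea(t),\qquad\tilde a(t)=(\kappa/\sigma)\,\mathbb E[a(t)e_p(t)].
$$

Since $a(t+1)$ is independent of $w(t)$, we have $(\kappa/\sigma)\mathbb E[a(t+1)e_p(t)]=2\tilde a(t+1)$. The two constraints thus imply

$$
\bar a(t)+\tilde a(t)\ge-4^{-t-1},\qquad10(\bar a-2\tilde a)(t+1)\ge9(\bar a-\tilde a)(t)-4^{-t}.
$$

Use $9(\bar a-\tilde a)=6(\bar a-2\tilde a)+3(\bar a+\tilde a)$. It follows that $V(t)=\bar a(t)-2\tilde a(t)-\frac12\,4^{-t}$ satisfies $V(t+1)\ge0.6\,V(t)$, with $V(0)=1/2$.

Suppose $\mathbb P\{T\le k\}>0$ for some $k$. For $t>k$, the Gaussian variable $u(t)$ has an atom at $1$, so it equals $1$ almost surely. Then $a(t+1)=a(t)/2$, and $V(t)=O(2^{-t})$. This contradicts $V(t)\ge\frac12\,0.6^t$. ∎

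In this example, nominal tightening needs unbounded time as the margin shrinks, whereas Algorithm 1 does not. Part (i) with $\varepsilon=0$ also shows that the order $\log(1/\Delta)$ cannot be improved in general. Part (ii) does not cover schemes that reoptimize affine policies online, since their closed loops need not be affine.

### 5.2 The role of Assumption 3

**Proposition 6:** In each system below, let $r(t)\equiv1$, which lies in $\Omega$, and consider any governor satisfying (2).

(i) Let $x_p(t+1)=x_p(t)/2+w(t)$, $x_u(t+1)=x_p(t)+v(t)$ and $x_p(0)=1/2$, with $\sigma>0$ and the two constraints $\pm u\le1+\kappa\sigma$. Then $\mathbb P\{T>t\}\ge c\,2^{-t}$ for some $c>0$ and all large $t$.

(ii) Let $x_p(t+1)=u(t)+w(t)$, $x_u(t+1)=v(t)$ and $x_p(0)=0$, with $0<\kappa\sigma<1$ and the constraints $x_p\le1+\kappa\sigma$ and $2u-x_p\le1+\kappa\sigma$. Then $T$ has no deterministic bound.

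**Proof:** (i) The governor cannot affect $x_p(t)\sim\mathcal N(2^{-t-1},\sigma^2(1-4^{-t}))$. On $\{T\le t\}$ we have $u(t+1)=x_p(t)+1$. Hence (2) gives

$$
\mathbb P\{T>t\}\ge\mathbb P\{x_p(t)>\kappa\sigma\}-(1-\beta)=\frac{\phi(\kappa)}{\sigma}\,2^{-t-1}+O(4^{-t}).
$$

(ii) Suppose $u(t)=1$ almost surely for some $t\ge1$. The two chance constraints at time $t$ give

$$
\mathbb P\{|u(t-1)-1+w(t-1)|\le\kappa\sigma\}\ge2\beta-1 .
$$

For a constant $a$, the probability $\mathbb P\{|a+w(t-1)|\le\kappa\sigma\}$ is at most $2\beta-1$, with equality only at $a=0$. Since $u(t-1)$ is independent of $w(t-1)$, it must equal $1$ almost surely. A deterministic bound on $T$ would therefore give $u(0)=1$ by backward induction. This violates the second constraint at time zero. ∎

In system (i),

$$
\Sigma=\sigma^2\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad(1/2,0,0)\in\mathcal O_\infty .
$$

Assumption 3(b) holds and 3(a) fails. The hypotheses of Proposition 3 hold, so its geometric tail cannot be replaced in general by a faster-than-geometric one. In system (ii), $(0,0,0)\in\mathcal O_\infty$ and Assumption 3(a) holds, while 3(b) fails because $\mu_{11}=\mu_{21}=0$. Neither part of Assumption 3 can therefore be deleted from Proposition 2.

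## 6 Concluding Remarks

We have shown that a chance-constrained governor can dispense with a steady-state margin. Under Assumption 3, small nonlinear resets give closed-loop constraint satisfaction and a deterministic release time that is uniform up to the boundary of $\Omega$. Under the weaker conditions of Proposition 3, randomization gives release at the same commands with a geometric tail.

These guarantees concern new algorithms, not those of Li et al. (2020). They use the Gaussian model and commands independent of the disturbances, and the probabilities are conditioned only on the initial state. The constants may be conservative, especially when the linear system in Lemma 1 is ill-conditioned. We have not tested the algorithms numerically. An exact characterization of the systems that admit a bounded release time remains open.

## References

Bartos, M., Didier, A., Sieber, J., Köhler, J., and Zeilinger, M.N. (2025). Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469.

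Coron, J.-M. and Trélat, E. (2004). Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM Journal on Control and Optimization*, 43.

Garone, E., Di Cairano, S., and Kolmanovsky, I. (2017). Reference and command governors for systems with constraints: A survey on theory and applications. *Automatica*, 75.

Hewing, L., Wabersich, K.P., and Zeilinger, M.N. (2020). Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 109095.

Hewing, L. and Zeilinger, M.N. (2018). Stochastic model predictive control for linear systems using probabilistic reachable sets. *IEEE Conference on Decision and Control*, 5182–5188.

Hong, L.J. (2009). Estimating quantile sensitivities. *Operations Research*, 57.

Hosseinzadeh, M., Kolmanovsky, I., Baruah, S., and Sinopoli, B. (2021). Reference governor-based fault-tolerant constrained control. arXiv:2107.08457.

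Kalabić, U., Li, N., Vermillion, C., and Kolmanovsky, I. (2019). Reference governors for chance-constrained systems. *Automatica*, 109.

Köhler, J. and Zeilinger, M.N. (2022). Recursively feasible stochastic predictive control using an interpolating initial state constraint (extended version). arXiv:2203.01073.

Li, N., Girard, A., and Kolmanovsky, I. (2020). Chance-constrained controller state and reference governor. arXiv:2010.01710.

Limón, D., Alvarado, I., Alamo, T., and Camacho, E.F. (2008). MPC for tracking piecewise constant references for constrained linear systems. *Automatica*, 44.

Mark, C. and Liu, S. (2021). Stochastic model predictive control for tracking of distributed linear systems with additive uncertainty. arXiv:2103.01087.

McDonough, K. and Kolmanovsky, I. (2015). Controller state and reference governors for discrete-time linear systems with pointwise-in-time state and control constraints. *American Control Conference*.

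Ono, M., El Chamie, M., Pavone, M., and Açıkmeşe, B. (2016). Mixed strategy for constrained stochastic optimal control. arXiv preprint.

Seron, M.M., Braslavsky, J.H., and Goodwin, G.C. (1997). *Fundamental Limitations in Filtering and Control*. Springer.

Yakowitz, S.J. and Spragins, J.D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39.
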